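\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\APS}{APS}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Maximal Domain for Efficient Competitive Equilibria\\ with Indivisible Items and Generic Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which monotone preferences over indivisible chores or goods guarantee a Pareto optimal competitive equilibrium for almost all budgets of artificial currency. The answer is a class that we call \emph{one-step}: the level sets of the preference are matroidal, and the greedy bundles of consecutive levels differ by at most one addition or exchange. The class contains binary supermodular costs, matroid rank valuations and unit-demand valuations. For any number of one-step agents and items, and any fractional liabilities that cover the chores, an exact Pareto optimal equilibrium exists for all positive budgets outside finitely many hyperplanes. Conversely, every other monotone preference destroys this guarantee on an open set of budgets, in a Fisher market with several copies of each item whose remaining agents are one-step and want at most two items. For weighted agents with binary supermodular costs and one copy of each chore, we compute an equilibrium for generic budgets in polynomial time.
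\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a department must staff its committees, and that its members owe different shares of the work. The chair could choose a welfare objective and optimize it. She could also run a market: attach a wage in tokens to each duty, charge each member her share of the wage bill, and let the members choose their duties. If the market clears, each member has the best workload that she can afford at public prices, and no costs have been compared across people. Since duties are indivisible, however, there may be no prices at which the market clears.

Viswanathan and Zick \cite{vz} take the first approach for binary supermodular costs. Building on Barman, Narayan and Verma \cite{bnv}, they optimize weighted objectives by handing out the costly chores one at a time. Such objectives need not give an agent her fair share \cite{bnv}. Suppose that two equally weighted agents divide six chores, that the first can do any four at no cost, and that every other assignment of a chore costs one unit. The leximin allocation gives the first agent five chores, although an even split would cost her nothing.

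The market approach does guarantee fair shares, and its difficulty is existence. Budish \cite{budish} clears the market approximately after perturbing the budgets. Babaioff, Nisan and Talgam-Cohen \cite{bnt,bnt2} ask when it clears \emph{exactly} for \emph{generic} budgets. They and Segal-Halevi \cite{sh} determine the numbers of agents and items for which this holds under arbitrary monotone preferences; it already fails with five goods, or with four goods and four agents. Markets of unbounded size therefore need a condition on preferences. When money is transferable, that condition is gross substitutes, which is sufficient \cite{kc} and is the largest domain containing the unit-demand valuations \cite{gs}.

In this work, we prove a counterpart of these two theorems for markets with tokens. The condition generalizes the property of binary supermodular costs on which \cite{vz} relies, namely that a workload can grow one chore at a time. We call the resulting preferences \emph{one-step}. Theorem~\ref{thm:existence} shows that one-step agents have a Pareto optimal competitive equilibrium for almost all budgets. It covers weighted chore division, Fisher markets for goods and exchange economies. Theorem~\ref{thm:necessity} shows that no other monotone preference can be added to the class, if items may have several copies. Among costs with binary marginals, the one-step costs are exactly the supermodular ones. For these costs and single copies, the algorithm of \cite{vz} with a new gain function computes an equilibrium for generic budgets (Theorem~\ref{thm:algorithm}).

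We know of no earlier characterization of this kind for token budgets. Florig and Rivera \cite{fr} prove generic existence with fiat money for a continuum of agents. Baldwin et al.\ \cite{baldwin} show that net substitutes form a maximal domain when agents value money. A recent generic existence theorem \cite{ibc} also assumes that money is valued, and does not extend to agents who consume several items. Pseudomarkets \cite{hz,gpz,nv} allocate lotteries, and random budgets \cite{ntv} clear the market in expectation. Our proof starts with the method of convexifying demand and then rounding, due to Danilov, Koshevoy and Murota \cite{dkm}. With tokens, this leaves agents who can exactly afford a better bundle, and the remaining work is to remove all of these ties at once.

\section{Preliminaries}\label{sec:prelims}
There are $n$ \emph{agents} $N$ and $m$ \emph{chores} $O$. We identify a bundle $S \subseteq O$ with its indicator vector $\one_S$, and write $p(S) = \sum_{o \in S} p_o$ for $p \in \R^O$. Chore $o$ must be performed by exactly $s_o \in \{0,\dots,n\}$ different agents. An \emph{allocation} is thus a tuple of bundles $X = (X_1,\dots,X_n)$ with $\sum_i \one_{X_i} = s$. The usual setting is $s = \one_O$.

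Agent $i$ has a \emph{cost function} $c_i : 2^O \to \R$. All cost functions are monotone, meaning that $c_i(S) \le c_i(T)$ for $S \subseteq T$. A cost function has \emph{binary marginals} if $c(\emptyset)=0$ and $c(S+o)-c(S) \in \{0,1\}$ for all $o \notin S$. It is \emph{binary supermodular} if these marginals are also nondecreasing in $S$. This is equivalent to $c(S) = |S| - r(S)$ for a matroid rank function $r$ \cite{bnv}. An allocation is \emph{Pareto optimal} if no allocation lowers one agent's cost without raising another's.

\subsection{Markets}\label{sec:markets}
Each agent has a \emph{liability} $\ell_i \in [0,1]^O$ and a \emph{budget} $b_i > 0$. We assume throughout that the liabilities cover the chores, that is, $\sum_i \ell_i \ge s$. At prices $p \in \R^O_{\ge 0}$, agent $i$ is charged $p \cdot \ell_i$ and is paid $p(S)$ for performing $S$. The bundle $S$ is \emph{affordable} if her \emph{net payment} $p \cdot \ell_i - p(S)$ is at most $b_i$. A \emph{competitive equilibrium} consists of prices $p$ and an allocation $X$ in which each $X_i$ has the least cost among the bundles that $i$ can afford. Three special cases are of particular interest.

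\smallskip
\noindent\textbf{Weighted chores:} Here $s = \one_O$ and $\ell_i = w_i \one_O$, for positive weights $w_i$ that sum to $1$.

\smallskip
\noindent\textbf{Exchange economies:} Here $(\ell_1,\dots,\ell_n)$ is an initial allocation, which the agents may trade.

\smallskip
\noindent\textbf{Fisher markets for goods:} Good $o$ has $\sigma_o \le n$ copies with a common price. All copies are allocated, at most one to each agent, and agent $i$ has a nondecreasing utility $u_i$. Regard a good as an exemption from a chore: put $c_i(S) = -u_i(O \setminus S)$, $s_o = n - \sigma_o$ and $\ell_i = \one_O$. A set of goods $G = O \setminus S$ is then affordable exactly when $p(G) \le b_i$, which gives the equilibrium notion of \cite{bnt,sh}. We transfer definitions from costs to utilities by this correspondence.

\subsection{Matroid Tools}\label{sec:tools}
Given an ordering of $O$, the \emph{greedy basis} of a matroid is obtained by scanning $O$ and keeping each element that preserves independence. It meets every prefix $A$ in $r(A)$ elements, where $r$ is the rank function. We use two standard consequences \cite[Chapter 40]{schrijver}. First, if $A_1 \subset \dots \subset A_d$ and $p = \sum_j \pi_j \one_{A_j}$ with $\pi \ge 0$, then the largest price of an independent set is $\sum_j \pi_j r(A_j)$. Second, if the entries of $p$ are distinct and nonzero, then the independent set of largest price is unique. It consists of the positively priced elements of the greedy basis for the order of decreasing price.

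\begin{theorem}[Edmonds; see {\cite[Chapters 42, 44 and 46]{schrijver}}]\label{thm:cover}
Given matroids with rank functions $r_1,\dots,r_n$, there is an allocation with each $X_i$ independent in matroid $i$ if and only if $\sum_i r_i(A) \ge s(A)$ for every $A \subseteq O$.
\end{theorem}

Two bundles $S$ and $T$ are \emph{adjacent} if $|S \setminus T| \le 1$ and $|T \setminus S| \le 1$; this includes $S=T$. A nonempty family $\mathcal{F} \subseteq 2^O$ is a \emph{generalized matroid} if the endpoints of every edge of $\conv \mathcal{F}$ are adjacent. These convex hulls are the integral generalized polymatroids in the unit cube \cite{fujishige}. They include every face of the independence polytope of a matroid. The next statement is a special case of the intersection theorem for generalized polymatroids.

\begin{theorem}[see \cite{ft}]\label{thm:round}
Let $\mathcal{F}_1,\dots,\mathcal{F}_n$ be generalized matroids and let $x_i \in \conv \mathcal{F}_i$. If the coordinates of $\sum_i x_i$ satisfy given integer lower and upper bounds, then there are bundles $X_i \in \mathcal{F}_i$ such that $\sum_i \one_{X_i}$ satisfies the same bounds.
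\end{theorem}

\section{Competitive Equilibria for One-Step Costs}\label{sec:existence}

\subsection{Sufficient Conditions for Existence}
The \emph{level sets} of a cost function $c$ are the distinct nonempty families of the form $\{S : c(S) \le t\}$. We list them as $\I_0 \subset \I_1 \subset \dots \subset \I_K = 2^O$. The \emph{level} of a bundle is the index of the first level set containing it. We say that $c$ is \emph{one-step} if it satisfies two conditions.

\begin{description}
\item[(C1) Matroid Levels:] Each $\I_k$ is the family of independent sets of a matroid.
\item[(C2) Single Steps:] For each $k \ge 1$ and each ordering of $O$, the greedy bases of $\I_{k-1}$ and $\I_k$ are adjacent.
\end{description}

Condition (C1) is a discrete version of convexity of preferences. It is the ordinal analogue of net substitutability \cite{baldwin}, and Inoue \cite{inoue} uses a condition of this kind to show that the weak core is nonempty. Condition (C2) limits income effects: an agent who has to earn slightly more either takes one more chore or trades one chore for a better paid one.

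For goods, (C1) says that each \emph{upper set} $\{G : u(G) \ge t\} \ne \emptyset$ consists of the spanning sets of a matroid. Condition (C2) says that, at distinct positive prices, the cheapest bundles of consecutive upper sets are adjacent.

\begin{theorem}\label{thm:existence}
Fix $N$, $O$, $s$ and liabilities with $\sum_i \ell_i \ge s$. There is a finite union of hyperplanes $\mathcal{B} \subset \R^n$ such that, for all budgets $b \in \R^n_{>0} \setminus \mathcal{B}$ and all one-step cost functions $c_1,\dots,c_n$, there is a competitive equilibrium whose allocation is Pareto optimal.
\end{theorem}

\subsection{Understanding One-Step Costs}
Let $c$ be one-step, and let $\rho_k$ be the rank function of $\I_k$. Applying (C2) to an ordering that begins with $A$ gives
\begin{equation}\label{eq:gap}
\rho_{k-1}(A) \le \rho_k(A) \le \rho_{k-1}(A) + 1 \qquad \text{for all } A \subseteq O.
\end{equation}

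We call a utility \emph{elementary} if it has one of two forms, where $v \ge 0$ and an empty maximum is $0$. The first is \emph{unit demand}, $u(G) = \max_{o \in G} v_o$. The second is unit demand with a \emph{prerequisite} $f$: here $u(G) = 0$ if $f \notin G$, and $u(G) = 1 + \max_{o \in G - f} v_o$ otherwise.

\begin{prop}\label{prop:examples}
\begin{enumerate}
\item[(a)] A cost function with binary marginals is one-step if and only if it is supermodular.
\item[(b)] An additive cost function is one-step if and only if its positive item costs are all equal, except possibly for a single smaller one.
\item[(c)] Give the chores distinct difficulties $d_o>0$, and fix a matroid $\I$ of workloads that are free. Then $c(S) = \min_{F \in \I} \max_{o \in S \setminus F} d_o$ is one-step. This includes the difficulty of the $j$-th hardest chore in $S$.
\item[(d)] Matroid rank utilities and elementary utilities are one-step.
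\end{enumerate}
\end{prop}
\begin{proof}
(a) If $c(S) = |S|-r(S)$, then $\I_k$ is the union of the matroid of $r$ with the uniform matroid of rank $k$. Its greedy basis is the greedy basis of $r$ together with the first $k$ chores outside that basis. This gives (C1) and (C2). Conversely, let $c$ be one-step with binary marginals, so that $\I_k = \{S : c(S) \le k\}$. Binary marginals give $c(S) \le |S| - \rho_0(S)$, and \eqref{eq:gap} gives $|S| = \rho_{c(S)}(S) \le \rho_0(S) + c(S)$. Hence $c(S) = |S| - \rho_0(S)$.

(b) If the condition fails, then three chores have costs $0 < d_1 \le d_2 < d_3$. The level set for $t=\max(d_3, d_1+d_2)$ contains $\{1,2\}$ and $\{3\}$ but neither $\{1,3\}$ nor $\{2,3\}$, which violates (C1). For the converse, we may ignore chores of cost zero, and equal costs are covered by (a). If there is one cheaper chore $e$, the level sets alternate between the matroids $\{S : |S| \le k\}$ and $\{S : |S - e| \le k\}$. Their greedy bases are the first $k$ chores, then $e$ with the first $k$ other chores, then the first $k+1$ chores. Consecutive ones are adjacent.

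(c) The level sets are the matroids $\{S : S \setminus A \in \I\}$, where $A$ is an initial segment in the order of difficulty. The greedy basis is $A$ together with the greedy basis $F$ of $\I$ restricted to $O \setminus A$. Move the next chore $e$ into $A$. If $e \notin F$, then $F$ is unchanged. If $e \in F$, then $F$ loses $e$ and gains at most one chore. In both cases $A \cup F$ grows by at most one chore.

(d) A matroid rank utility corresponds to a binary supermodular cost, up to an additive constant. The upper sets of an elementary utility are the spanning sets of matroids of rank at most two. Their cheapest bundles begin with $\emptyset$, add the prerequisite if there is one, add one more good, and then change only that good.
\end{proof}

\subsection{Analysis}
We prove Theorem~\ref{thm:existence} in three stages. We first clear the market with a relaxed notion of demand. We then find a second price vector that separates each agent's bundle from those that she prefers. Finally, we use the genericity of the budgets to combine the two vectors.

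For a cost function $c$, prices $p \ge 0$ and a number $\theta < p(O)$, let $Q(p,\theta)$ be the family of bundles $S$ such that
\begin{enumerate}
\item[(Q1)] $p(S) \ge \theta$;
\item[(Q2)] $p(T) \le p(S)$ whenever $c(T) \le c(S)$;
\item[(Q3)] $p(T) \le \theta$ whenever $c(T) < c(S)$.
\end{enumerate}
Condition (Q2) is the analogue for chores of the cheapest bundle rule of \cite{hz}. We write $Q_i(p)$ for this family when $c = c_i$ and $\theta = p\cdot \ell_i - b_i$, which is less than $p(O)$. An equilibrium requires a strict inequality in (Q3).

\begin{lemma}\label{lem:demand}
If $c$ is one-step, then $Q(p,\theta)$ is a generalized matroid.
\end{lemma}
\begin{proof}
Let $E_k$ be the largest price of a bundle in $\I_k$, and let $H_k$ be the family of bundles in $\I_k$ with that price. By (C1), each $H_k$ is a generalized matroid. Let $k$ be the least index with $E_k > \theta$; it exists because $E_K = p(O)$.

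Bundles of level above $k$ violate (Q3). A bundle of level $k$ lies in $Q(p,\theta)$ exactly when it lies in $H_k$. A bundle of lower level lies in $Q(p,\theta)$ exactly when its price is $\theta$. Hence $Q(p,\theta) = H_k$, unless $k \ge 1$ and $E_{k-1} = \theta$, in which case $Q(p,\theta) = H_{k-1} \cup H_k$.

Only the second case needs an argument. There, $H_{k-1}$ and $H_k$ span the faces of $\conv Q(p,\theta)$ on which $p$ is smallest and largest. It remains to consider an edge joining $S \in H_{k-1}$ to $T \in H_k$. Choose $q \in \R^O$ that is maximized over $Q(p,\theta)$ exactly at $S$ and $T$. For small $\varepsilon>0$, the vector $p + \varepsilon q$ is maximized uniquely by $S$ over $\I_{k-1}$ and uniquely by $T$ over $\I_k$. This remains true after a small perturbation that makes its entries distinct and nonzero. So $S$ and $T$ are the intersections of the greedy bases of $\I_{k-1}$ and $\I_k$, for one ordering, with the same prefix. They are adjacent by (C2).
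\end{proof}

\begin{lemma}\label{lem:clear}
For one-step costs and any positive budgets, there are prices $p \ge 0$ and a Pareto optimal allocation $X$ with $X_i \in Q_i(p)$ for all $i$.
\end{lemma}
\begin{proof}
Fix $R > \sum_i b_i$. Consider the correspondence on $[0,R]^O \times ([0,1]^O)^N$ given by
\[
(p,x) \;\mapsto\; \Big( \operatorname*{arg\,max}_{p' \in [0,R]^O} \; p' \cdot \big(s - \textstyle\sum_i x_i\big) \Big) \times \prod_{i} \conv Q_i(p).
\]
Its values are nonempty and convex. Its graph is closed, since for each of the finitely many bundles $S$ the set $\{p : S \in Q_i(p)\}$ is closed. By Kakutani's theorem it has a fixed point $(p,x)$. The excess $z = \sum_i x_i - s$ then satisfies
\[
z_o \ge 0 \text{ if } p_o < R, \qquad z_o \le 0 \text{ if } p_o > 0.
\]
By Lemma~\ref{lem:demand} and Theorem~\ref{thm:round}, we may replace the $x_i$ by bundles $X_i \in Q_i(p)$ while keeping these conditions. Now $z$ is integral and every term of $p \cdot z$ is nonpositive. If some $z_o$ were negative, then $p_o=R$ and so $p \cdot z \le -R$. This is impossible, because (Q1) gives
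\[
p \cdot z \ge \sum_i (p \cdot \ell_i - b_i) - p \cdot s \ge -\sum_i b_i > -R.
\]
So $z \ge 0$, and only chores of price zero are assigned too often.

Observe that if $S \in Q_i(p)$, $c_i(S') \le c_i(S)$ and $p(S') = p(S)$, then $S' \in Q_i(p)$. We may therefore delete the surplus assignments and assume that $X$ is an allocation. Let $Y$ be a Pareto optimal allocation with $c_i(Y_i) \le c_i(X_i)$ for all $i$. By (Q2), $p(Y_i) \le p(X_i)$ for all $i$. Both sides sum to $p \cdot s$, so equality holds for every agent. The same observation gives $Y_i \in Q_i(p)$.
\end{proof}

Given an allocation $X$, let $r_i$ be the rank function of the level set $\{T : c_i(T) \le c_i(X_i)\}$. Call $i$ \emph{improvable} if $X_i$ has level at least $1$. For such an agent, let $r_i^-$ be the rank function of the preceding level set $\{T : c_i(T) < c_i(X_i)\}$. The next lemma is a second welfare theorem for one-step costs.

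\begin{lemma}\label{lem:support}
If the costs are one-step and $X$ is Pareto optimal, then there is a vector $q \ge 0$ such that $q(T) < q(X_i)$ whenever $c_i(T) < c_i(X_i)$.
\end{lemma}
\begin{proof}
For every $A \subseteq O$ we have $s(A) = \sum_j |X_j \cap A| \le \sum_j r_j(A)$. Call $A$ \emph{tight} if equality holds. In that case $|X_j \cap A| = r_j(A)$ for all $j$. Let $q$ be the sum of the indicator vectors of all tight sets.

Suppose that $c_i(T) < c_i(X_i)$. Every tight set $A$ satisfies $|T \cap A| \le r_i^-(A) \le r_i(A) = |X_i \cap A|$. It is therefore enough to find one tight set with $r_i^-(A) < r_i(A)$. By Pareto optimality, the condition of Theorem~\ref{thm:cover} fails when $r_i$ is replaced by $r_i^-$. So some $A$ satisfies
\[
r_i^-(A) + \sum_{j \ne i} r_j(A) \le s(A) - 1.
\]
Since $r_i(A) \le r_i^-(A)+1$ by \eqref{eq:gap}, this set is tight and $r_i^-(A) = r_i(A) - 1$.
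\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Consider the matrices with rows indexed by a nonempty set $I \subseteq N$, at most $m$ columns, and entries $\ell_i(A_j) - h_{ij}$, where $A_j \subseteq O$ and $h_{ij} \in \{0,\dots,m\}$. There are finitely many of them. If such a matrix has linearly dependent rows, then the budgets $b$ for which $(b_i)_{i \in I}$ lies in its column space are contained in a hyperplane. Let $\mathcal{B}$ be the union of one such hyperplane for each of these matrices.

Let $b \notin \mathcal{B}$ be positive. Take $p$ and $X$ from Lemma~\ref{lem:clear}, and $q$ from Lemma~\ref{lem:support}. Write $p = \sum_{j=1}^d \pi_j \one_{A_j}$ with $\emptyset \ne A_1 \subset \dots \subset A_d$ and all $\pi_j > 0$, where $d=0$ if $p=0$. By (Q2), $p(X_i) = \sum_j \pi_j r_i(A_j)$, and so $|X_i \cap A_j| = r_i(A_j)$ for all $i$ and $j$. Define vectors in $\R^d$ by
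\[
\alpha_i = \big(\ell_i(A_j) - r_i(A_j)\big)_{j}, \qquad \alpha_i^- = \big(\ell_i(A_j) - r_i^-(A_j)\big)_{j}.
\]
Here and below, statements involving $\alpha_i^-$ apply only to improvable agents. Conditions (Q1) and (Q3) say that
\begin{equation}\label{eq:sandwich}
\alpha_i \cdot \pi \;\le\; b_i \;\le\; \alpha_i^- \cdot \pi .
\end{equation}

Let $I$ be the set of agents for whom at least one of these inequalities is an equality. For $i \in I$, let $\beta_i \in \{\alpha_i,\alpha_i^-\}$ be the vector with $\beta_i \cdot \pi = b_i$. This is unambiguous: $\alpha_i \le \alpha_i^-$ coordinatewise and $\pi > 0$, so two equalities force $\alpha_i = \alpha_i^-$. The vector $(b_i)_{i \in I}$ lies in the column space of the matrix with rows $\beta_i$. As $b \notin \mathcal{B}$, these rows are linearly independent.

Put $\kappa_i = q \cdot \ell_i - q(X_i)$. By independence, there is a $v \in \R^d$ with $\beta_i \cdot v = -\kappa_i$ for all $i \in I$. For small $\varepsilon > 0$, the vector $\pi' = \pi + \varepsilon v$ is positive and satisfies
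\[
\alpha_i \cdot \pi' + \varepsilon \kappa_i \;\le\; b_i \;\le\; \alpha_i^- \cdot \pi' + \varepsilon \kappa_i ,
\]
because the equalities in \eqref{eq:sandwich} are preserved exactly and the strict inequalities remain strict.

Set $p' = \sum_j \pi'_j \one_{A_j} + \varepsilon q \ge 0$. The net payment of agent $i$ for $X_i$ is $\alpha_i \cdot \pi' + \varepsilon\kappa_i$, so $X_i$ is affordable. If $c_i(T) < c_i(X_i)$, then $|T \cap A_j| \le r_i^-(A_j)$ for all $j$, and $q(T) < q(X_i)$. Therefore
\[
p' \cdot \ell_i - p'(T) \;>\; \alpha_i^- \cdot \pi' + \varepsilon \kappa_i \;\ge\; b_i ,
\]
and $T$ is not affordable. Thus $p'$ and $X$ form a competitive equilibrium.
\end{proof}

\section{Necessity of the Conditions}\label{sec:necessity}
We now show that a single agent who is not one-step can destroy the guarantee. It suffices to do this in Fisher markets, so we use the language of goods. A utility $u$ on $O$ is extended to additional goods by making them worthless, that is, by setting $u(G) = u(G \cap O)$.

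\begin{theorem}\label{thm:necessity}
Let $u$ be a monotone utility on $O$ that is not one-step. There is a Fisher market, with additional goods and several copies of each good, in which one agent has utility $u$, all other agents are elementary, and the following holds on a nonempty open set of budgets.
\begin{enumerate}
\item[(a)] If $u$ violates (C1), there is no competitive equilibrium.
\item[(b)] If $u$ satisfies (C1) but violates (C2), no competitive equilibrium is Pareto optimal.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:existence}, this gives the characterization.

\begin{corollary}
Let $\mathcal{D}$ be a class of monotone utilities that contains the elementary ones and is closed under adding worthless goods. Every Fisher market with utilities in $\mathcal{D}$, copies allowed, has a Pareto optimal competitive equilibrium for almost all budgets if and only if every utility in $\mathcal{D}$ is one-step.
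\end{corollary}

The corollary would be false without Pareto optimality. An equilibrium remains an equilibrium when an agent merges consecutive levels, and merging can violate (C2). We do not determine whether (C1) alone guarantees a possibly inefficient equilibrium.

To prove Theorem~\ref{thm:necessity}, we find prices near which the agent with utility $u$ takes either both or neither of two goods $e$ and $f$. We then build a market that can clear only if she takes exactly one.

\subsection{Finding a Jump in Demand}
We choose \emph{target prices} $p^*$ with distinct positive entries, a number $P$, and three different goods $e,f,g$ with $p^*_e > p^*_f$.

\smallskip
\noindent\textbf{Case A: (C1) fails.} Let $\U$ be an upper set whose family of complements $\I$ is not a matroid. We claim that at some $p^*$ with distinct positive entries, $\U$ has exactly two cheapest members.

Suppose first that for each ordering of $O$, one member of $\U$ is cheapest throughout the open cone of positive prices that strictly decrease along the ordering. By continuity, it is also cheapest at $\one_A$ for every prefix $A$. Its complement $S$ therefore attains $\rho(A) = \max_{T \in \I} |T \cap A|$ for all prefixes simultaneously. Taking an ordering in which $A \cap B$ and $A \cup B$ are prefixes, we get
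\[
\rho(A \cap B) + \rho(A \cup B) = |S \cap A| + |S \cap B| \le \rho(A) + \rho(B).
\]
So the downward closed family $\I$ has a submodular rank function and is a matroid, a contradiction. Hence one of these open cones meets the interiors of two different vertex normal cones of $\conv \U$. A segment in general position between them contains a price vector that exposes an edge. This proves the claim.

Let $G$ and $G'$ be the two cheapest members, and let $P$ be their common price. Let $f$ be the cheapest good in their symmetric difference, say $f \in G$. Since the two bundles have equal prices, there is a good $g \in G' \setminus G$. Since $p^*_g > p^*_f$, there is also a second good $e \in G \setminus G'$.

\smallskip
\noindent\textbf{Case B: (C1) holds and (C2) fails.} There are consecutive upper sets $\U^- \supset \U^+$ and positive prices $p^*$ at which their cheapest members $G^-$ and $G^+$ are not adjacent. These members depend only on the order of the prices, so we may assume that all bundles have different target prices. Put $P = p^*(G^+)$. Then $p^*(G^-) < P$, and in particular $G^+ \setminus G^- \neq \emptyset$. There are two subcases.
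\begin{description}
\item[B1:] If $|G^+ \setminus G^-| \ge 2$, choose $e,f \in G^+ \setminus G^-$. Add a worthless good $g$ to $O$, with a positive target price that keeps all bundle prices different.
\item[B2:] Otherwise $|G^- \setminus G^+| \ge 2$. Choose $e,f \in G^- \setminus G^+$ and $g \in G^+ \setminus G^-$.
\end{description}

\subsection{The Market}
An agent with spare tokens may spend them on goods that she does not want. To limit this, we add a \emph{ladder} of goods $h_1,\dots,h_J$ with target prices $p^*_{h_j} = j\mu$, where $\mu = \frac{1}{10}\min_{o \in O} p^*_o$ and $J\mu > 3\max_{o \in O} p^*_o$. Let $\Pi$ be the set of all goods other than $f$, including the ladder, and let $m = |O|$.

Choose $\delta>0$ so that $10\delta$ is less than $\mu$ and less than every positive difference between the target prices of two subsets of $O$. Then choose $\eta>0$ so that $\xi = 2|\Pi|\eta$ satisfies $(m+2)\xi < \delta/10$. Each agent has a \emph{nominal} budget. Our open set consists of the budget vectors in which every budget differs from its nominal value by less than $\eta$.

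The \emph{special agent} has utility $u$. Her nominal budget is $P + \delta/2$ in Case A and $P$ in Case B. Every other agent is elementary. She strictly ranks the goods on a short list first, followed by the remaining ladder goods in decreasing order of index. These goods have positive values, and all others have value zero. There are three groups of elementary agents.

\smallskip
\noindent\textbf{Guards:} Each $o \in \Pi$ has $L+1$ guards, for a large integer $L$ fixed below. For $o \ne e,g$, they have the list $(o)$ and nominal budget $p^*_o$. The guards of $e$ have the list $(e,f)$ and nominal budget $p^*_e$. The guards of $g$ have prerequisite $f$, the list $(g)$ and nominal budget $p^*_f + p^*_g$.

\smallskip
\noindent\textbf{Watchers:} For each pair $o,o' \in O$ with $p^*_o > p^*_{o'}$, one watcher has the list $(o,o')$ and nominal budget $p^*_{o'} + 2\delta$. Let $V$ be the number of watchers, and let $W$ be the number with $o' \in \{e,f\}$.

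\smallskip
\noindent\textbf{Bidders:} Put $M = 2V+3$. There are $M$ \emph{low} bidders with nominal budget $p^*_f - \delta$ and $M$ \emph{high} bidders with nominal budget $p^*_f + \delta$. All have the list $(f)$.

\smallskip
Each good in $\Pi$ has $L$ copies, and $f$ has $L+W+M+3$ copies. Let $C$ be an upper bound on the total budget of the special agent, the watchers, the bidders and one guard of each good. It does not depend on $L$, and we fix $L \ge C/\eta$.

\subsection{Analysis}
\begin{lemma}\label{lem:gadget}
Consider a competitive equilibrium of this market with prices $p$. Let $t = p_f - p^*_f$, and let $Z$ be the part of the special agent's bundle that lies in $O$.
\begin{enumerate}
\item[(a)] We have $|t| \le \delta+\eta$ and $|p_g - (p^*_g - t)| \le \xi$. All other prices are within $\xi$ of their targets.
\item[(b)] If $e,f \in Z$, then $t > \delta - \eta$. If $e,f \notin Z$, then $t < -\delta + \eta$.
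\item[(c)] The watcher with list $(o,o')$ holds $o'$ but not $o$. For each $o \in O$, some elementary agent lacks $o$ and would strictly gain by receiving it.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The guarded prices.} Put $\hat p_g = p_f + p_g$, and $\hat p_o = p_o$ for the other goods in $\Pi$. Define $\hat p^*$ in the same way. We have $\hat p_o \ge \hat p^*_o - \eta$, since otherwise all $L+1$ guards of $o$ would hold $o$. Every copy is paid for from some budget and $f$ has at least $L$ copies, so
\[
L \sum_{o \in \Pi} \hat p_o \le L \sum_{o \in \Pi} (\hat p^*_o + \eta) + C.
\]
The differences $\hat p_o - \hat p^*_o$ are thus each at least $-\eta$ and sum to at most $(|\Pi|+1)\eta$. Hence $|\hat p_o - \hat p^*_o| \le \xi$ for all $o \in \Pi$.

\emph{A lower bound on $t$.} If $t < -\delta - \eta$, then all bidders and all guards of $g$ hold $f$. This requires $L+1+2M$ copies, which exceeds the supply because $M > W+2$. So $t \ge -\delta-\eta$. In particular, $p_e$ and $p_f$ both exceed $9\mu$.

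\emph{The guards' holdings of $e$ and $f$.} Consider a guard of $o \ne e$; if $o = g$, assume for now that she can afford $f$. If she can afford $o$ together with any prerequisite, then buying them leaves her at most $\xi+\eta$. Otherwise she buys her prerequisite, if any, and the highest ladder good that she can then afford, if any. This leaves her less than $\mu + 2\xi$. In neither case can she pay for $e$ or $f$ with the remainder. It follows that guards of goods other than $e$ and $g$ hold neither $e$ nor $f$. It also follows that a guard of $g$ holds at most one of them, and this is trivially true if she cannot afford $f$. A guard of $e$ cannot afford both.

\emph{An upper bound on $t$.} No bidder can afford $e$. If $t > \delta+\eta$, then no bidder can afford $f$ either. The guards, the watchers and the special agent hold at most $2(L+1) + 2V + 2$ copies of $e$ and $f$. This is less than their total supply $2L+W+M+3$, a contradiction. This completes (a).

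\emph{Counting.} By (a), every good in $O$ has a price within $1.1\delta$ of its target. So the watcher with list $(o,o')$ cannot afford $o$, buys $o'$, and has less than $4\delta$ left. The watchers therefore hold exactly $W$ copies of $e$ and $f$. Every guard of $e$ or $g$ can afford $f$, and so holds exactly one of $e$ and $f$; for a guard of $g$, it is $f$. Let $y$ be the number of bidders who can afford $f$. These are exactly the bidders who hold it. Counting the copies of $e$ and $f$ gives
\[
2(L+1) + W + y + |Z \cap \{e,f\}| = 2L+W+M+3,
\]
that is, $y = M+1-|Z \cap \{e,f\}|$. If $e,f \in Z$, then $y = M-1$ and some high bidder cannot afford $f$. If $e,f \notin Z$, then $y = M+1$ and some low bidder can afford $f$. This proves (b).

We have already shown the first statement in (c). For the second, each $o \neq f$ has a guard who lacks it, and some bidder lacks $f$ because $y \le M+1 < 2M$.
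\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
Assume that an equilibrium exists, and in Case B assume also that it is Pareto optimal. By Lemma~\ref{lem:gadget}(a), the price of any $S \subseteq O$ is within $m\xi$ of
\[
p^*(S) + t\,\big(|S \cap \{f\}| - |S \cap \{g\}|\big).
\]
Recall that $m\xi + 2\eta < \delta/10$.

\textbf{Case A.} Members of $\U$ other than $G$ and $G'$ have target price above $P+10\delta$, so the special agent cannot afford them. The prices of $G$ and $G'$ are within $m\xi$ of $P+t$ and $P-t$, and her budget is within $\eta$ of $P+\delta/2$. She can thus afford at least one of the two. Hence $Z \in \U$, and so $Z \in \{G,G'\}$. If $Z = G$, then $t > \delta-\eta$ by Lemma~\ref{lem:gadget}(b), and she cannot afford $G$. If $Z = G'$, then $t < -\delta+\eta$, and she cannot afford $G'$. Both are contradictions.

\textbf{Case B.} The special agent can afford $G^-$, and she cannot afford any member of $\U^+$ other than possibly $G^+$. If she can afford $G^+$, then $Z = G^+$. If she cannot, then $Z \in \U^- \setminus \U^+$, and we claim that $Z = G^-$.

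Suppose not. Then $Z$ is a spanning set of the matroid of $\U^-$ other than its cheapest basis under $p^*$. If $Z$ is not a basis, then $Z - o \in \U^-$ for some $o \in Z$. Give $o$ to an agent who gains from it, as provided by Lemma~\ref{lem:gadget}(c). If $Z$ is a basis, then $Z - o + o' \in \U^-$ for some $o \in Z$ and $o' \in O \setminus Z$ with $p^*_{o'} < p^*_o$. Let the special agent trade $o$ for $o'$ with the watcher whose list is $(o,o')$. In both cases an elementary agent gains. The special agent does not lose, because $Z$ has the lowest utility attained in $\U^-$. This contradicts Pareto optimality and proves the claim.

In subcase B1, the price of $G^+$ is within $m\xi$ of $P+t$. If $Z = G^+$, then $e,f \in Z$, so $t > \delta-\eta$ and $G^+$ is not affordable. If $Z = G^-$, then $e,f \notin Z$, so $t < -\delta+\eta$ and $G^+$ is affordable. Both are contradictions.

In subcase B2, the price of $G^+$ is within $m\xi$ of $P-t$. If $Z = G^+$, then $e,f \notin Z$, so $t < -\delta+\eta$ and $G^+$ is not affordable. If $Z = G^-$, then $e,f \in Z$, so $t > \delta-\eta$ and $G^+$ is affordable. Again both are contradictions.
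\end{proof}

\section{Applying the Market to Weighted Chores}\label{sec:apply}
We return to weighted chores, where $s = \one_O$ and $\ell_i = w_i\one_O$. Following Babaioff, Ezra and Feige \cite{bef}, the \emph{AnyPrice share} of an agent who is responsible for a fraction $w$ of a set $A$ is
\[
\APS_i(A,w) = \max_{p \ge 0}\; \min \{ c_i(S) : S \subseteq A,\ p(S) \ge w\, p(A) \}.
\]
For $w = 1/k$ it is at most her maximin share for $k$ parts, since every partition of $A$ has a part of price at least $p(A)/k$. In an equilibrium, agent $i$ can afford every bundle with $p(S) \ge w_i\, p(O)$, so $c_i(X_i) \le \APS_i(O,w_i)$. Theorem~\ref{thm:existence} requires only the budgets to be generic. For one-step costs it therefore gives this guarantee, together with Pareto optimality, for \emph{every} weight vector.

For binary supermodular costs $c_i(S) = |S| - r_i(S)$, no fixed point is needed. We use Edmonds' matroid union theorem \cite[Chapter 42]{schrijver}. It states that the largest number of chores covered by disjoint zero-cost bundles is $\min_{T \subseteq O} \big(|O \setminus T| + \sum_i r_i(T)\big)$. Optimal bundles and a minimizing set can be found in polynomial time with value queries. Algorithm~\ref{algo:market} is the two-phase algorithm of \cite{vz}, with a gain function that depends on this set.

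\begin{algorithm}[h]
\caption{Equilibrium Allocation for Binary Supermodular Chores}
\label{algo:market}
\DontPrintSemicolon
$(X_1,\dots,X_n) \gets$ disjoint zero-cost bundles covering as many chores as possible\;
$T \gets$ a minimizer of $|O \setminus T| + \sum_i r_i(T)$\;
\While{some chore $o$ is unassigned}{
  choose an agent $i$ maximizing $\phi(X,i) = \big(w_i|T| - |X_i \cap T|\big)/b_i$\;
  $X_i \gets X_i + o$\;
}
\Return $X$\;
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
For weighted chores with binary supermodular costs, Algorithm~\ref{algo:market} uses polynomially many value queries and arithmetic operations, and returns an allocation $X$ of minimum total cost.
\begin{enumerate}
\item[(a)] For positive budgets outside a finite union of hyperplanes, $X$ is an equilibrium allocation, and its prices can be read off from the run.
\item[(b)] For any weights, running the algorithm with $b = w$ gives $c_i(X_i) \le \APS_i\big(\bigcup_{j \in I} X_j,\ w_i/\sum_{j \in I} w_j\big)$ for every group $I \subseteq N$ and every $i \in I$.
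\end{enumerate}
\end{theorem}
\begin{proof}
The loop runs at most $m$ times, which gives the bound on the running time. Every bundle satisfies
\begin{equation}\label{eq:lower}
c_i(S) \ge c_i(S \cap T) \ge |S \cap T| - r_i(T).
\end{equation}
Equality in the matroid union theorem means that the initial bundles cover $O \setminus T$ and satisfy $|X_i \cap T| = r_i(T)$. Each chore added in the loop thus lies in $T$, and it raises the cost by at most one. So $c_i(X_i) = |X_i \cap T| - r_i(T)$ throughout. Summing \eqref{eq:lower} over the bundles of any allocation shows that the output has minimum total cost.

If the loop never runs, all costs are zero; then (b) is immediate and (a) holds with $p=0$. Assume that it runs, and let $x_i = |X_i \cap T|$ at termination. If $c_i(S) < c_i(X_i)$, then $i$ received a chore in the loop, and $|S \cap T| \le x_i - 1$ by \eqref{eq:lower}.

(a) The gains selected in the loop are nonincreasing. They are also positive, because the numerators of $\phi$ sum to the number of unassigned chores. Let $\lambda_1$ be the last selected gain, and let $\lambda_0 \le \lambda_1$ be the largest gain at termination. Equality would require two different agents to have the same positive gain, which confines $b$ to finitely many hyperplanes. Outside them, choose $\lambda$ with $\max(\lambda_0,0) < \lambda < \lambda_1$ and set $p = \one_T/\lambda$. The net payment of $i$ for $X_i$ is $b_i\phi(X,i)/\lambda < b_i$. Her net payment for a bundle of lower cost is at least $(w_i|T| - x_i + 1)/\lambda$. Her gain was at least $\lambda_1$ when she was last selected, so this is at least $b_i\lambda_1/\lambda > b_i$.

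(b) When $b = w$, the loop selects an agent who minimizes $|X_i \cap T|/w_i$. We may assume that $c_i(X_i) > 0$. Considering the last time that $i$ was selected, we get $(x_i-1)w_j/w_i \le x_j$ for all $j$, with strict inequality for $j = i$. Summing over $j \in I$ gives
\[
x_i - 1 < \frac{w_i}{\sum_{j \in I} w_j} \sum_{j \in I} x_j .
\]
Use the prices $\one_T$ in the definition of the AnyPrice share. Every admissible bundle then contains at least $x_i$ chores of $T$, and by \eqref{eq:lower} it costs at least $c_i(X_i)$.
\end{proof}

\end{document}
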